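# Time Regained: Polynomial convergence of adaptive Markov chain Monte Carlo for Bayesian variable selection with very large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive samplers are used to explore variable selection posteriors with many thousands of regressors. Griffin, Łatuszyński and Steel introduced two such samplers and proved ergodicity and a strong law of large numbers, by an argument whose constants are at least exponential in $p$. This paper gives finite-time versions of both conclusions. In the normal linear model with $n/p$ and the prior inclusion probability small, their recommended sampler converges in time polynomial in $p$ and in the relaxation time of the best local sampler. This holds for every design, from every starting model, and with adaptation running throughout. For their second sampler we give a bound that is exponential only in the largest model size. We also remove the lower bounds on the proposal probabilities. For the second sampler this is possible in general exactly when the step size exponent exceeds $1/2$.

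**Keywords:** variable selection; adaptive MCMC; mixing time; large $p$, small $n$ problems; containment

## 1 Introduction

Bayesian variable selection with $p$ regressors leads to a posterior on up to $2^p$ models, which is usually explored by Markov chain Monte Carlo. Since enumeration also succeeds eventually, a useful convergence guarantee must say how the running time depends on $p$.

Such guarantees exist for non-adaptive local samplers. Yang et al. (2016) prove rapid mixing of an add-delete-swap chain under conditions on the design and the signal. Zhou et al. (2022) and Chang and Zhou (2024) obtain dimension-free bounds for informed proposals.

Less is known for adaptive samplers. Griffin et al. (2021), henceforth GLS, proposed Exploratory Individual Adaptation (EIA) and Adaptively Scaled Individual Adaptation (ASI). Their Theorem 1 gives ergodicity and a strong law when two constants $\epsilon,\kappa>0$ keep the proposal probabilities away from 0 and 1. Its proof uses a minorisation of total mass at most $(\kappa\epsilon)^{2p}$. Liang et al. (2022) and Staerk et al. (2024) prove qualitative results for related algorithms under similar restrictions. General rates and limit theorems (Andrieu and Atchadé, 2007; Brown and Rosenthal, 2024; Laitinen and Vihola, 2024) assume ergodicity bounds that hold for all tuning parameters at once. Here such bounds can be exponentially poor, since some admissible proposals are almost never accepted.

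We show that the adaptation itself leaves these proposals behind. For ASI with its published truncation constants and step sizes of order $i^{-\lambda}$, the error is at most $\delta$ after
$$C\,(t_G H/\delta)^{2/\lambda}$$
iterations. Here $t_G$ is the relaxation time of the random scan Gibbs sampler, $H=1+\log(1/\pi_{\min})$, and $C$ depends on neither $p$ nor the data (Corollary 1). No condition is placed on the design or the signal. To our knowledge this is the first polynomial bound for the algorithm from an arbitrary start. We also bound the convergence time of EIA (Theorem 2) and determine which truncations the theorem of GLS needs (Theorem 3).

We use the comparison with frozen kernels of Roberts and Rosenthal (2007), Dirichlet form comparison (Diaconis and Saloff-Coste, 1993), and exponential supermartingales as in Hajek (1982). Vihola (2011) used martingale arguments to stabilise an adaptive scale. Saksman and Vihola (2010) and Fort et al. (2011) allow kernels that slowly deteriorate. The main new step is Lemma 1, which bounds acceptance rates without any assumption on mixing. The proofs are collected in Appendix A.

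## 2 The Adaptive Samplers

### 2.1 The Setting

Identify $\gamma\in\Gamma=\{0,1\}^p$ with its set of included variables. The target $\pi$ has support $\Omega$, which we assume to be connected by single additions and deletions. Put
$$s=\max_{\gamma\in\Omega}|\gamma|\ge1,\qquad H=1+\max_{\gamma\in\Omega}\log\{1/\pi(\gamma)\}.$$

For $b\ge1$, let $T_b$ be the least $T\ge1$ such that, for all $f$,
$$\operatorname{Var}_\pi f\le \frac T2\sum_{|\gamma\triangle\gamma'|\le b}\min\{\pi(\gamma),\pi(\gamma')\}\{f(\gamma)-f(\gamma')\}^2 .$$
If a $\pi$-reversible chain changes at most $b$ variables per step and has relaxation time $t_{\rm rel}$, then $T_b\le\max\{1,t_{\rm rel}\}$. Add-delete-swap samplers have $b=2$. For the random scan Gibbs sampler, $pT_1\le t_G$.

The proposal $q(\gamma,\cdot)$ independently adds each absent variable $j$ with probability $A_j$ and deletes each present one with probability $D_j$. It is accepted with probability
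$$a(\gamma,\gamma')=\min\left\{1,\frac{\pi(\gamma')q(\gamma',\gamma)}{\pi(\gamma)q(\gamma,\gamma')}\right\}.$$
In particular $a(\gamma,\gamma)=1$. There are $L\ge1$ chains, started in $\Omega$, which share the proposal and are updated in turn. The $i$-th update has acceptance probability $a_i$ and is followed by an adaptation step of size $\phi_i\ge0$.

### 2.2 The Two Ways: Exploratory and Adaptively Scaled Adaptation

We separate the lower truncation, or *floor*, from the upper truncation, or *ceiling*. Let
$$F(\theta)=\epsilon_0+\frac{1-\epsilon_0-\epsilon_1}{1+e^{-\theta}},\qquad 0\le\epsilon_0<\tfrac12,\quad 0<\epsilon_1<\tfrac12 .$$
GLS take $\epsilon_0=\epsilon_1=\epsilon$ and recommend $\epsilon=0.1/p$.

**EIA** uses $A_j=F(\theta^A_j)$, $D_j=F(\theta_j^D)$ and thresholds $0<\tau_L<\tau_U<1$. For each variable flipped in the proposal, the $\theta$ of the proposed flip rises by $\phi_i$ if $a_i\ge\tau_U$ and falls by $\phi_i$ otherwise. The $\theta$ of the opposite flip rises by $\phi_i$ if $a_i\ge\tau_L$.

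**ASI** keeps the running mean $\hat\pi_j$ of $\pi(\gamma_j=1\mid\gamma_{-j})$ over the visited models, and sets $\tilde\pi_j=\kappa+(1-2\kappa)\hat\pi_j$, where $0\le\kappa<1/2$. It uses
$$A_j=\zeta\min\Big\{1,\frac{\tilde\pi_j}{1-\tilde\pi_j}\Big\},\qquad D_j=\zeta\min\Big\{1,\frac{1-\tilde\pi_j}{\tilde\pi_j}\Big\},\qquad \zeta=F(z),$$
with $z^{(i+1)}=z^{(i)}+\phi_i(a_i-\tau)$ and $0<\tau<1$.

These are Algorithms 1 and 2 of GLS. As in their proof, we omit the additional reset of $\zeta$ described in their text.

## 3 Convergence of the Algorithms

Let $\gamma^{l,(k)}$ be the $k$-th state of chain $l$. For $0<\delta\le1/2$, let $N(\delta)$ be the least $N$ such that, for all starting models, all $l$ and all $f:\Omega\to[0,1]$,
$$\sup_{k\ge N}\|\mathcal L(\gamma^{l,(k)})-\pi\|_{TV}\le\delta,\qquad 
\mathbb P\Big(\sup_{k\ge N}\Big|\frac1k\sum_{j=1}^kf(\gamma^{l,(j)})-\pi(f)\Big|>\delta\Big)\le\delta .$$
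Ergodicity and the strong law together say that $N(\delta)<\infty$ for every $\delta$.

### 3.1 Time Regained: Finite-Time Bounds

In this subsection $\kappa>0$ and $\phi_i=\phi_1i^{-\lambda}$, with $\phi_1>0$ and $0<\lambda<1$. The letter $C$ denotes constants that depend only on $\kappa,\tau,\tau_L,\lambda,\phi_1,L$ and $b$.

Call a model *large* if $|\gamma|>\kappa p/4$. We use the following condition.

**Condition S($R$).** Every large $\gamma\in\Omega$ contains at least $\kappa p/8$ variables $j$ with $\pi(\gamma\setminus j)\ge R\,\pi(\gamma)$.

The condition is vacuous if $s\le\kappa p/4$. Section 4 verifies it for priors with no bound on the model size.

**Lemma 1 (Rejection of Large Moves).** *There are constants $R$ and $C_1$, depending only on $\kappa$ and $\tau$, with the following property. Assume S($R$) and $\epsilon_1\ge0.1/p$. Fix an ASI proposal with $\kappa p\zeta\ge C_1$, and let $t_0=\lceil C_1H\rceil$. From any starting model, the non-adaptive chain accepts in expectation at most $\tau t_0/4$ of its first $t_0$ proposals.*

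**Lemma 2 (Stability of the Scale).** *Assume S($R$) with this $R$, and let $p\ge C$, $\epsilon_0\le1/p$ and $\epsilon_1\ge0.1/p$. With probability at least $1-\delta/2$, ASI satisfies*
$$\frac1{Cp}\le\zeta^{(i)}\le\frac Cp\qquad\text{for all }\ i\ge C\big\{(pH^2/\delta)^{1/\lambda}+|z^{(1)}|^{1/(1-\lambda)}\big\}.$$

These lemmas lead to the main result.

**Theorem 1 (Polynomial Convergence of ASI).** *Under the assumptions of Lemma 2, ASI and its multiple chain versions satisfy*
$$N(\delta)\le C\Big(\frac{p^b\,T_b\,H}{\delta}\Big)^{2/\lambda}+\frac C\delta\,|z^{(1)}|^{1/(1-\lambda)} .$$

The bound for EIA does not need Condition S.

**Theorem 2 (Convergence Time of EIA).** *Let $\epsilon_0>0$ and $m=\sum_jA_j^{(1)}+s\log(1/\delta)$. EIA and its multiple chain versions satisfy*
$$N(\delta)\le\Big(\frac{p\,T_b\,H}{\epsilon_0^{\,b}\,\delta}\Big)^{2/\lambda}\epsilon_1^{-Cm}.$$

**Remark 1.** Take $\epsilon_0=0.1/p$ and $\sum_jA^{(1)}_j=O(s)$, and fix $\delta$. The bound in Theorem 2 is polynomial in $p,T_b,H$ if $\epsilon_1$ is fixed and $s=O(\log p)$, or if $\epsilon_1=0.1/p$ and $s$ is bounded.

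### 3.2 The Captive Released: Removing the Floors

By Lemma 2, a fixed $\kappa>0$ eventually limits every flip probability of ASI to $O(1/p)$. It is therefore of interest that validity does not require the floors.

**Theorem 3 (Ergodicity and SLLN without Floors).** *Let $\phi_i=O(i^{-\lambda})$ with $0<\lambda\le1$.*

1. *ASI is ergodic and satisfies the strong law for every $\epsilon_0\ge0$ and $\kappa>0$. If $\Omega=\Gamma$, this also holds for $\kappa=0$.*
2. *EIA is ergodic and satisfies the strong law if $\epsilon_0>0$, and also if $\epsilon_0=0$ and $\lambda>1/2$.*
3. *For every $\lambda\le1/2$ and every $\epsilon_1$, there are a strictly positive target on $\{0,1\}^3$, thresholds, initial values and step sizes $\phi_i\asymp i^{-\lambda}$ for which EIA with $\epsilon_0=0$ violates both ergodicity and the strong law.*

Parts 1 and 2 contain Theorem 1 of GLS.

**Remark 2.** The ceiling cannot be removed. Take $\epsilon_1=0$, $L=1$, $\phi_i=i^{-\lambda}$ with $\lambda<1$, and the uniform target on $\{0,1\}^2$. Start EIA with $A_j=D_j$. Both algorithms accept every proposal, and the probabilities of not flipping are almost surely summable. The parity of $\gamma_1+\gamma_2$ is then eventually constant.

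## 4 Results for the Linear Model

Consider the model of GLS,
$$y=\alpha\mathbf 1_n+X_\gamma\beta_\gamma+e,\qquad e\sim\mathrm N(0,\sigma^2I_n),$$
with $p(\alpha,\sigma^2)\propto\sigma^{-2}$, $\beta_\gamma\sim\mathrm N(0,\sigma^2V_\gamma)$ and independent inclusions of probability $h\le1/2$. Centre $y$ and the columns of $X$, and assume $y\ne0$. We allow $V_\gamma=gI$ on all of $\Gamma$. We also allow the $g$-prior $V_\gamma=g(X_\gamma^TX_\gamma)^{-1}$ on the models for which it is defined.

**Proposition 1.** *If $n\le\kappa p/24$, then S($R$) holds with $R=(1-h)/(eh)$ for both priors and for all $X$, $y$ and $g$. Moreover,*
$$H\le1+p\log(1/h)+n\log(1+g\|X\|^2),$$
*where the operator norm $\|X\|$ is replaced by 1 for the $g$-prior.*

Taking $b=1$ in Theorem 1 gives the following.

**Corollary 1.** *Let $p\ge C$, $n\le\kappa p/24$ and $h\le1/C$. For every data set, ASI with $\epsilon=0.1/p$, step sizes as in Section 3.1 and $|z^{(1)}|\le p^{1-\lambda}$ satisfies $N(\delta)\le C(t_GH/\delta)^{2/\lambda}$.*

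Taking $b=2$ transfers rapid mixing results for add-delete-swap samplers. For example, Yang et al. (2016) use a $g$-prior restricted to models of size at most $s=O(n/\log p)$, with $n\le p$. Fix their hyperparameter exponents. Under their Assumptions A–D and their high or low signal-to-noise condition, their Theorem 2 gives mixing time $O(ps^2(n+s)\log p)$ with high probability. Then $T_2$ is polynomial, $H=O((n+s)\log p)$, and Condition S is vacuous for large $p$. On the same event, ASI tuned as in Corollary 1 converges in time polynomial in $p$ and $1/\delta$ from every starting model.

## 5 Conclusion

In the large $p$, small $n$ regime, ASI converges in polynomial time whenever a reversible local sampler has polynomial relaxation time and $H$ is polynomial. The floors are not needed for validity, except for EIA with $\lambda\le1/2$.

The constant in Theorem 1 grows exponentially in $1/\kappa$. The theorem therefore describes scaling in $p$ and does not give usable run lengths or explain the speedups observed by GLS. We do not know whether the exponential factor in Theorem 2 is necessary.

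## References

Andrieu, C. and Y. F. Atchadé (2007). On the efficiency of adaptive MCMC algorithms. *Electron. Commun. Probab.* 12, 336–349.

Brown, A. and J. S. Rosenthal (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

Chang, H. and Q. Zhou (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

Chen, Z.-Q., Z. Qian, Y. Hu and W. Zheng (1998). Stability and approximations of symmetric diffusion semigroups and kernels. *J. Funct. Anal.* 152, 255–280.

Diaconis, P. and L. Saloff-Coste (1993). Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* 3, 696–730.

Fort, G., E. Moulines and P. Priouret (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.* 39, 3262–3289.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

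Griffin, J. E., K. Łatuszyński and M. F. J. Steel (2021). In search of lost mixing time: adaptive Markov chain Monte Carlo schemes for Bayesian variable selection with very large $p$. *Biometrika* 108, 53–69. arXiv:1708.05678.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 502–525.

Laitinen, P. and M. Vihola (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Liang, X., S. Livingstone and J. Griffin (2022). Adaptive random neighbourhood informed Markov chain Monte Carlo for high-dimensional Bayesian variable selection. *Stat. Comput.* 32. arXiv:2110.11747.

Roberts, G. O. and J. S. Rosenthal (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44, 458–475.

Saksman, E. and M. Vihola (2010). On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.* 20. arXiv:0806.2933.

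Staerk, C., M. Kateri and I. Ntzoufras (2024). A Metropolized adaptive subspace algorithm for high-dimensional Bayesian variable selection. *Bayesian Anal.* 19. arXiv:2105.01039.

Vihola, M. (2011). On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stochastic Process. Appl.* 121. arXiv:0903.4061.

Yang, Y., M. J. Wainwright and M. I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44, 2497–2532.

Zhou, Q., J. Yang, D. Vats, G. O. Roberts and J. S. Rosenthal (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. B* 84, 1751–1784.

## A Proofs

Except in A.7, $x$ and $y$ denote models. The functions $\log F$, $\log(1-F)$ and $\log F'$ are 1-Lipschitz. Also $F'\le1/4$ and
$$\tfrac14\min\{1,e^\theta\}\le F(\theta)\le\epsilon_0+e^\theta. \tag{1}$$

### A.1 Auxiliary Lemmas

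**Lemma 3.** *If $q(x,x)\ge\ell$ on $\Omega$ and all $A_j,D_j\ge r$, then the Metropolis–Hastings kernel satisfies*
$$\|P^t(x,\cdot)-\pi\|_{TV}\le\exp(H-t\ell r^b/T_b).$$

*Proof.* If $|x\triangle y|\le b$, then $q(x,y)\ge r^bq(x,x)$. Hence $\pi(x)P(x,y)\ge\ell r^b\min\{\pi(x),\pi(y)\}$. The spectrum of $P$ on mean-zero functions therefore lies in $[-1+2\ell,\,1-\ell r^b/T_b]$. The usual $L^2(\pi)$ bound on total variation gives the claim. ∎

**Lemma 4.** *Let $(Y_k,P_k)$ be adapted to $(\mathcal F_k)$, with $Y_{k+1}\sim P_k(Y_k,\cdot)$ given $\mathcal F_k$. Let $t_k$ be nondecreasing positive integers. Suppose that for every $k\ge k_*$ we have $t_k<k$ and*
$$\|P_j^{t_k}(x,\cdot)-\pi\|_{TV}\le\frac\delta4,\qquad\|P_{j+1}^u(x,\cdot)-P_j^u(x,\cdot)\|_{TV}\le\frac\delta{4t_k}$$
*for all $x$, $u<t_k$ and $k-t_k\le j<k$. Then $\|\mathcal L(Y_k)-\pi\|_{TV}\le\delta/2$ for $k\ge k_*$. For $0\le f\le1$ and $k\ge4k_*/\delta$,*
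$$\mathbb P\Big(\Big|\frac1k\sum_{j\le k}f(Y_j)-\pi(f)\Big|>\delta\Big)\le2t_k\exp\Big(-\frac{\delta^2k}{16t_k}\Big).$$

*Proof.* The increment of $j\mapsto P_j^{k-j}f(Y_j)$ has the same conditional mean as $(P_{j+1}^{k-j-1}-P_j^{k-j-1})f(Y_{j+1})$. Summing over $k-t_k\le j<k$ gives
$$|\mathbb E[f(Y_k)\mid\mathcal F_{k-t_k}]-\pi(f)|\le\delta/2,$$
which proves the first claim.

Set $\mathcal F_j=\mathcal F_1$ for $j<1$. By the tower property, $\mathbb E[f(Y_j)\mid\mathcal F_{j-t_k}]$ is within $\delta/2$ of $\pi(f)$ for $k_*\le j\le k$. The terms with $j<k_*$ contribute at most $\delta/4$ to the error of the average. The differences $f(Y_j)-\mathbb E[f(Y_j)\mid\mathcal F_{j-t_k}]$ split into $t_k$ martingale difference sequences, each of length at most $2k/t_k$. Apply the Azuma–Hoeffding inequality to each, at level $\delta k/(4t_k)$. ∎

We apply Lemma 4 to one chain at a time, after *freezing*. Suppose that, with probability at least $1-\delta/2$, the parameters obey given bounds at all steps from $k_0$ on. Stop adapting just before the first violation. If the bounds already fail at $k_0$, draw independently from $\pi$ instead. The resulting process agrees with the algorithm with probability at least $1-\delta/2$, and we apply Lemma 4 to it with $\delta/2$ in place of $\delta$.

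Given events $E_k\in\mathcal F_k$, a *run* is any interval $k,\dots,k'$ on which they all occur. The *rise* of a process $Z$ over this run is $Z_{k'+1}-Z_k$.

**Lemma 5.** *Let $Z$ be adapted, let $v_k>0$ be deterministic and nonincreasing, and let $0<\rho<1$. Suppose that on $E_k$*
$$Z_{k+1}-Z_k\le U-V,\qquad0\le U,V\le v_k,\qquad\mathbb E[U\mid\mathcal F_k]\le\rho\,\mathbb E[V\mid\mathcal F_k].$$
*Then the probability of a rise greater than $r$ over some run is at most $\sum_k\exp\{-(1-\rho)r/(2v_k)\}$.*

*Proof.* Fix the start $k$, and put $c=(1-\rho)/2$ and $\xi=c/v_k$. At every step from $k$ on,
$$e^{\xi(U-V)}\le1+\xi(U-V)+c\xi(U+V).$$
Since $(1+c)\rho\le1-c$, the process $e^{\xi(Z_j-Z_k)}$, stopped when $E_j$ first fails, is a supermartingale. Apply the maximal inequality and sum over $k$. ∎

### A.2 Proof of Lemma 1

Write $t=t_0$, and let $x_0$ be the starting model. Put
$$\nu=\frac1t\sum_{k=0}^{t-1}P^k(x_0,\cdot),\qquad J(x,y)=\nu(x)q(x,y)a(x,y),\quad x,y\in\Omega .$$
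We must show that $J$ has total mass at most $\tau/4$.

*Approximate detailed balance.* Let $\psi=\nu/\pi+1/t$, so that $1/t\le\psi\le e^H$. By reversibility and telescoping,
$$\frac12\sum_{x,y}\pi(x)P(x,y)\{\psi(x)-\psi(y)\}\log\frac{\psi(x)}{\psi(y)}=\nu(I-P)\log\psi\le\frac{H+\log t}t .$$
We have $(u-v)^2/(u+v)\le\frac12(u-v)\log(u/v)$ for $u,v>0$, and $\pi(\psi)\le2$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{x,y}|J(x,y)-J(y,x)|=\sum_{x,y}\pi(x)P(x,y)|\psi(x)-\psi(y)|\le e_0:=2\sqrt{\frac{H+\log t}t}. \tag{2}$$
Here $e_0\to0$ as $C_1\to\infty$, uniformly in $H\ge1$.

Let $G_1$ be the set of pairs $(x,y)$ with $x$ not large and $|y|\le|x|$. Let $G_2$ be the set of pairs with $y$ large. Every pair or its reverse belongs to $G_1\cup G_2$, so
$$\sum_{x,y}J(x,y)\le2J(G_1)+2J(G_2)+e_0. \tag{3}$$

*Models that are not large.* All flip probabilities lie in $[\kappa\zeta,\zeta]$. If $|x|\le\kappa p/4$ and $y\sim q(x,\cdot)$, then
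$$\mathbb P(|y|\le|x|)\le\mathbb E\,2^{|x|-|y|}\le\exp\Big(\sum_{j\in x}D_j-\frac12\sum_{j\notin x}A_j\Big)\le e^{-\kappa p\zeta/8}.$$
Thus $J(G_1)\le e^{-C_1/8}$.

*Large models.* For ASI,
$$a(x,y)=\min\Big\{1,\frac{w(y)}{w(x)}\Big\},\qquad w(y)=\pi(y)\prod_{j\in y}\frac{1-\tilde\pi_j}{\tilde\pi_j}. \tag{4}$$
Put $R'=\tau\kappa R/32\ge1$ and $G=\{(x,y):w(y)\ge R'w(x)\}$. Pairs in $G$ have $a=1$, and their reverses have $a\le1/R'$. By (2),
$$(\nu\otimes q)(G)=J(G)\le1/R'+e_0. \tag{5}$$

Draw $y\sim q(x,\cdot)$, and delete each of its members independently with probability $u=0.1/p$. Call the result $y'$ and its law $q'(x,\cdot)$. Under $q(x,\cdot)$, variable $j$ is absent with probability $u_j\in\{D_j,1-A_j\}$. We have $u_j\ge u$, because $D_j\ge C_1/p$ and $1-A_j\ge\epsilon_1$. Hence
$$\sum_{y'}\frac{q'(x,y')^2}{q(x,y')}=\prod_j\Big\{1+\frac{u^2(1-u_j)}{u_j}\Big\}\le(1+u)^p\le2. \tag{6}$$

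Suppose that $y$ is large and $a(x,y)\ge\tau/32$. With probability at least $(\kappa p/8)u(1-u)^p\ge\kappa/100$, exactly one variable is deleted and it is one of those supplied by S($R$). In that case $w(y')\ge\kappa Rw(y)\ge R'w(x)$. By (5), (6) and the Cauchy–Schwarz inequality,
$$J(G_2)\le\frac\tau{32}+\frac{100}\kappa(\nu\otimes q')(G)\le\frac\tau{32}+\frac{100}\kappa\sqrt{2(1/R'+e_0)} .$$
For large enough $R$ and $C_1$, the right side of (3) is at most $\tau/4$. ∎

### A.3 Proof of Lemma 2

The $i$-th adaptation changes each $\operatorname{logit}\tilde\pi_j$ by at most $2/(\kappa i)$. It therefore changes each flip probability by at most $C\zeta^{(i)}i^{-\lambda}$. By (4), it changes $a(x,y)$ by at most $2|x\triangle y|/(\kappa i)$, and the mean of $|x\triangle y|$ is at most $p\zeta^{(i)}$. So, from any model, the joint law of the proposal and the acceptance decision changes in total variation by at most
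$$Cp\,\zeta^{(i)}\,i^{-\lambda}. \tag{7}$$

Let $k_1=\lceil C\{(pH^2/\delta)^{1/\lambda}+|z^{(1)}|^{1/(1-\lambda)}\}\rceil$ with $C$ large. Then
$$|z^{(k_1)}|+\log p\le Ck_1^{1-\lambda}. \tag{8}$$

*Upper bound.* Divide the steps from $k_1$ on into blocks of length $B=Lt_0$. Put $z_+=\log\{4C_1/(\kappa p)\}$, which is negative for large $p$. For a block starting at $i$, let $E$ be the event $z^{(i)}\ge z_+$. By (1), Lemma 1 applies on $E$ to the proposal at time $i$.

By (7), the block can be coupled with $L$ chains that keep this proposal, with failure probability at most $CB^2pi^{-\lambda}\le\tau/4$. On $E$, the sum $\Sigma$ of the $a_k$ in the block thus has conditional mean at most $\tau B/2$.

The choice of $k_1$ also ensures $B\phi_i\le1$ and $\phi_{i+B}\ge7\phi_i/8$. The increment over the block of $Z_i=z^{(i)}+(\tau/8)\sum_{k<i}\phi_k$ is then at most $\phi_i\Sigma-\frac34\tau B\phi_i$. Apply Lemma 5 to the blocks, with $v=B\phi_i$ and $\rho=2/3$. A rise greater than 1 has probability at most
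$$\sum_{i\ge k_1}\exp\{-i^\lambda/(CH)\}\le CH^{2/\lambda}/k_1\le\delta/4 .$$
If there is no such rise, (8) shows that $E$ fails for some block before time $Ck_1$. From then on $z\le z_++3$, since $z$ moves by at most 1 within a block. By (1), $\zeta\le C/p$.

*Lower bound.* Let $E_i=\{\zeta^{(i)}\le(1-\tau)/(2p)\}$. On $E_i$, nothing is flipped with probability at least $(1+\tau)/2$, so $\mathbb E[a_i\mid\mathcal F_i]\ge(1+\tau)/2$. Apply Lemma 5 from time $k_1$ to
$$Z_i=-z^{(i)}+\frac{1-\tau}4\sum_{k<i}\phi_k,\qquad U=\frac{1+3\tau}4\phi_i,\qquad V=a_i\phi_i .$$
With probability at least $1-\delta/4$, no rise exceeds 1. Since $z<0$ on $E_i$, (8) then shows that $E_i$ fails at some time between $k_1$ and $Ck_1$. Afterwards $\zeta\ge e^{-2}(1-\tau)/(2p)$. ∎

### A.4 Proof of Theorem 1

Freeze the algorithm with respect to the bounds of Lemma 2. Under these bounds, $q(x,x)\ge(1-\zeta)^p\ge1/C$ and $A_j,D_j\ge1/(Cp)$. By Lemma 3, each kernel is within $\delta/8$ of $\pi$ after
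$$t=\lceil Cp^bT_b\{H+\log(1/\delta)\}\rceil$$
steps. By (7), consecutive kernels $P_j,P_{j+1}$ of one chain differ by at most $Cj^{-\lambda}$. Their powers of order less than $t$ therefore differ by at most $Ctj^{-\lambda}$.

Lemma 4 now applies with $t_k=t$ and
$$k_*=C\{(t^2/\delta)^{1/\lambda}+|z^{(1)}|^{1/(1-\lambda)}\}.$$
This covers the waiting time in Lemma 2, because $pH^2\le t^2$. Summing the tail bound of Lemma 4 over $k$ gives
$$N(\delta)\le Ck_*/\delta+Ct\delta^{-2}\log(t/\delta). \tag{9}$$
Both $1+1/\lambda$ and $2$ are smaller than $2/\lambda$, so the logarithms are absorbed into the stated bound. ∎

### A.5 Proof of Theorem 2

Let $S_i=\sum_jA_j^{(i)}$. We first show that, with probability at least $1-\delta/2$,
$$\sup_iS_i\le S_1+Cs\log(1/\delta). \tag{10}$$

Put $K=1+8/\tau_L$, and let $i_0\le C$ be the first index with $(K+1)\phi_i\le\log2$. A parameter can rise only if $a_i>0$, and such a proposal flips at most $2s$ variables. Hence $S_i\le S_1+Cs$ for $i\le i_0$.

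For $i\ge i_0$, let $n_j$ be the number of chains that currently contain $j$, and put
$$Z_i=\sum_jF(\theta_j^A+K\phi_in_j),\qquad g_j=F'(\theta^A_j+K\phi_in_j).$$
Then $S_i\le Z_i\le S_i+Ls$, and replacing $\phi_i$ by $\phi_{i+1}$ can only decrease $Z$. Let $\mathcal A$ and $\mathcal D$ be the proposed additions and deletions. With $\phi_i$ held fixed, the $j$-th argument of $F$ changes as follows.

- For $j\in\mathcal A$, it falls by $\phi_i$ if $|\mathcal A|>s$, since then $a_i=0$. Otherwise it rises by at most $(K+1)\phi_i$.
- For $j\in\mathcal D$ and $a_i\ge\tau_L$, it rises by $\phi_i$ on rejection and falls by $(K-1)\phi_i$ on acceptance.
- In all other cases it does not rise.

Over these shifts $F'$ changes by a factor of at most 2. So $Z_{i+1}-Z_i\le U-V$, where
$$U=2(K+1)\phi_i\,\mathbb I\{|\mathcal A|\le s\}\sum_{j\in\mathcal A}g_j+2\phi_i\,\mathbb I\{a_i\ge\tau_L\}\sum_{j\in\mathcal D}g_j,$$
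$$V=\frac{\phi_i\,\mathbb I\{|\mathcal A|>s\}}{2|\mathcal A|}\sum_{j\in\mathcal A}g_j+\frac{(K-1)\phi_i}2\,\mathbb I\{a_i\ge\tau_L,\text{ accepted}\}\sum_{j\in\mathcal D}g_j .$$
Both are at most $(K+2)s\phi_i$. Given the proposal, the mean of the second term of $V$ is at least twice the second term of $U$.

For the first terms, condition on $j\in\mathcal A$. Then $|\mathcal A|-1$ is a sum of independent Bernoulli variables with mean $\mu\ge S_i-s-1$. If $\mu\ge2s$, the Chernoff and Markov inequalities give
$$\mathbb P(|\mathcal A|\le s)\le e^{-\mu/8},\qquad\mathbb E\,\frac{\mathbb I\{|\mathcal A|>s\}}{|\mathcal A|}\ge\frac{3/4-e^{-\mu/8}}{4\mu+1}.$$
Hence Lemma 5 applies with $\rho=1/2$ on $E_i=\{S_i\ge Cs\}$. With probability at least $1-\delta/2$, no rise exceeds $Cs\log(1/\delta)$. A single step raises $Z$ by at most $Cs$, so (10) follows.

Concavity gives $1-A\ge\epsilon_1^{2A}$ for $0\le A\le1-\epsilon_1$. Under (10), therefore, $q(x,x)\ge\epsilon_1^{2S_i+s}\ge\epsilon_1^{Cm}$ on $\Omega$. Freeze with respect to (10). By Lemma 3, each kernel is within $\delta/8$ of $\pi$ after
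$$t=\lceil\epsilon_0^{-b}\epsilon_1^{-Cm}T_b\{H+\log(8/\delta)\}\rceil$$
steps. For $x\ne y$ we have
$$P(x,y)=\min\{q(x,y),\ \pi(y)q(y,x)/\pi(x)\}. \tag{11}$$
One adaptation multiplies these entries by factors in $[e^{-p\phi_i},e^{p\phi_i}]$, so it changes the kernel by at most $2p\phi_i$. Lemma 4 applies with $k_*=C(pt^2/\delta)^{1/\lambda}$, and (9) gives the theorem. ∎

### A.6 Proof of Theorem 3

**Parts 1 and 2.** Here constants may depend on the target and on all tuning parameters.

*Lower bounds on the flip probabilities.* We claim that, for some $0\le\beta<\lambda$,
$$\inf_{i,j}\ i^\beta\min\{A_j^{(i)},D_j^{(i)}\}>0\quad\text{almost surely}. \tag{12}$$

For ASI, $\tilde\pi_j$ is bounded away from 0 and 1. When $\kappa=0$ and $\Omega=\Gamma$, this holds because it is an average over a fixed finite subset of $(0,1)$. Apply Lemma 5 to $-z^{(i)}$ on $\{\zeta^{(i)}\le(1-\tau)/(2p)\}$, with $U=\tau\phi_i$, $V=a_i\phi_i$ and $v_i=Ci^{-\lambda}$. Letting $r\to\infty$ shows that the rises are almost surely bounded. This gives (12) with $\beta=0$.

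For EIA, only the case $\epsilon_0=0$ needs proof. Let $B_i$ be one of the flip probabilities. It falls only when its own flip is proposed, which has probability at most $B_i$. Put
$$W_i=8\max\{1,\sup_k\phi_k\}+8\sum_{k<i}\phi_k .$$
Apply Lemma 5 to $-\log(B_iW_i)$ on $\{B_i\le1/W_i\}$, with $\rho=1/4$ and
$$U=\phi_i\,\mathbb I\{\text{the flip is proposed}\},\qquad V=\log(W_{i+1}/W_i)\in[4\phi_i/W_i,\ \phi_i].$$
This gives $\inf_iB_iW_i>0$ almost surely. Since $\lambda>1/2$, we have $W_i=O(i^\beta)$ for some $\beta<\lambda$, and (12) follows.

*Perturbation of powers.* We use the standard energy estimate for symmetric semigroups (see, for example, Chen et al., 1998). Let $P,P'$ be $\pi$-reversible, with holding probabilities at least $\ell$ and Dirichlet forms $\mathcal E,\mathcal E'$. Suppose that their off-diagonal entries agree within a factor $e^d$, where $d\le1$. Then
$$|\langle g,(P-P')f\rangle_\pi|\le2d\,\mathcal E(g)^{1/2}\mathcal E'(f)^{1/2}.$$
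The spectral theorem gives $\sum_{k\ge0}\mathcal E(P^kg)\le\|g\|^2/(2\ell)$, and likewise for $P'$. Write $P^u-P'^u=\sum_{k<u}P^k(P-P')P'^{\,u-1-k}$. The Cauchy–Schwarz inequality bounds its $L^2(\pi)$ operator norm by $d/\ell$. Hence
$$\sup_{u,x}\|P^u(x,\cdot)-P'^u(x,\cdot)\|_{TV}\le e^{H/2}d/\ell. \tag{13}$$

*Conclusion.* Both algorithms have $q(x,x)\ge\epsilon_1^p$. One adaptation changes the logarithms of $A_j$, $D_j$, $1-A_j$ and $1-D_j$ by $O(i^{-\lambda})$. By (11) and (13), all powers of consecutive kernels differ by $O(i^{-\lambda})$.

Choose $c>0$ so that the infimum in (12) exceeds $c$ with probability at least $1-\delta/2$, and freeze accordingly. Take $t_k=\lceil k^\alpha\rceil$ with $\beta<\alpha<\lambda$. Then $t_kk^{-\beta}\to\infty$ and $t_kk^{-\lambda}\to0$. Using Lemma 3 with $b=1$, the hypotheses of Lemma 4 hold for large $k$. Its tail bounds are summable, so $N(\delta)<\infty$.

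**Part 3.** The first two variables will change so rarely that the parameters of the third adapt to their current values, and this biases the transition rates.

*Construction.* Take $L=1$ and $d=1-\epsilon_1$. For a small $u>0$, put $\tau_U=u$, $\tau_L=u/10$ and $w=u^{3/2}$. Call the class $e=(\gamma_1,\gamma_2)$ odd or even according to $\gamma_1+\gamma_2$. Let $\pi(e,0)$ be proportional to 1 for odd $e$ and to $w$ for even $e$. Let $\pi(e,1)=\rho_e\pi(e,0)$, where $\rho_e=u^2$ for odd $e$ and $\rho_e=u/2$ for even $e$. Then $\pi(\text{even})\le1.1w$.

Let $\phi_i=\phi\, i^{-\lambda}$ and $\Phi_i=\sum_{k=1}^{i-1}\phi_k$, and start the clock at $i=i_0$. Call the flips of variables 1 and 2 *slow*, and start their four probabilities at $2/\Phi_{i_0}$. Start $\theta:=\theta_3^A$ at 0 and $\theta_3^D$ at $i_0$. Define $\theta_e$ by $F(\theta_e)=d\rho_e/u$.

We choose first $u$ small, then $\phi$ large, then $i_0$ large. Constants in $O(\cdot)$ depend on none of these, $C_u$ depends only on $u$, and $o(1)$ refers to $i_0\to\infty$.

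Let $\sigma$ be the first time at which a slow probability leaves $[1/\Phi_i,4/\Phi_i]$, or $\theta_3^D<i_0-1$, or $\theta\notin[\theta_{\rm odd}-u,\theta_{\rm even}+u]$. Before $\sigma$, we have $D_3=d-o(1)$ and $A_3/D_3\ge u/2$, and slow flips are proposed with probability $o(1)$.

*Step 1: the third variable.* Call a proposal *solitary* if it flips variable 3 only. Before $\sigma$, this has probability at least $u/8$. A solitary deletion has $a_i=1$ and raises both $\theta$ and $\theta_3^D$. We apply Lemma 5 three times before $\sigma$, with $\rho=1/2$, writing $c=u/100$.

- The parameter $\theta_3^D$ falls only when the deletion of variable 3 is proposed together with a slow flip. This is $o(1)$ times as likely as a solitary deletion, so the lemma applies to $-\theta_3^D$.
- If $\theta<\theta_e-u/2$ in the current class $e$, every solitary proposal raises $\theta$. The lemma applies to $-\theta+c\Phi_i$, with $U=\phi_i(c+\mathbb I\{\text{slow flip proposed}\})$ and $V=\phi_i\mathbb I\{\text{solitary}\}$.
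- If $\theta>\theta_e+u/2$, a solitary addition has $a_i<u$ and lowers $\theta$. The lemma applies to $\theta+2\phi_i\gamma_3+c\Phi_i$, with the same $V$ and
$$U=\phi_i\big(c+3\,\mathbb I\{\text{slow flip proposed}\}+2\,\mathbb I\{\text{solitary addition accepted}\}\big).$$

With probability $1-o(1)$, none of the three processes rises by more than $u/4$ over a run. On this event, only a slow probability can trigger $\sigma$. Moreover, before $\sigma$ we have $|\theta-\theta_e|\le u$, except during $C_u/\phi_i$ steps after the start or after a change of parity. Outside these exceptional steps,
$$A_3=O(u)\ \text{ in odd classes},\qquad A_3=d/2+O(u)\ \text{ in even classes}. \tag{14}$$

*Step 2: windows.* Divide time into consecutive windows, where the window starting at $k$ has length $\ell=\lceil k/\log k\rceil$. Put $\mu=\ell/\Phi_k$, so that $\mu\ge k^{\lambda/2}$.

Freedman's (1975) inequality states that a martingale starting at 0, with increments bounded by 1 and predictable variance at most $v$, ever exceeds $r$ in modulus with probability at most $2\exp\{-r^2/(2(v+r))\}$. Apply it to the number of steps before $\sigma$ with a given current model, proposal and acceptance decision. With probability $1-o(1)$, on every initial part of every window, each such count is within $o(\ell)$ of the sum of its conditional probabilities. It is within $o(\mu)$ if the proposal contains a slow flip. We work on this event and that of Step 1.

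We show by induction that, at the start of each window, $k<\sigma$ and every slow probability $B$ satisfies
$$\Phi_k/3\le1/B\le2\Phi_k/3. \tag{15}$$

Assume this for one window. It contains at most $9\mu$ slow proposals before $\sigma$, and $\phi_k\mu=O(1/\log k)$. The slow probabilities therefore change by factors $1+o(1)$, and $\sigma$ is not reached in the window.

Since $\lambda\le1/2$, we have $\phi_k\Phi_k\ge\phi^2/2$. For large $\phi$, the fraction of exceptional steps in (14) is thus at most $C_u/(\phi_k\Phi_k)\le u^2$.

*Step 3: occupation times.* Let $\omega(\gamma)$ be the fraction of the window spent at $\gamma$. Balancing entries to and exits from $(e,1)$ gives
$$\omega(e,1)\le\rho_e\,\omega(e,0)+o(1). \tag{16}$$

Take adjacent classes $e$ (odd) and $e'$ (even). Let $r$ be the probability of the slow flip from $e'$ to $e$ at the start of the window. The probability of the opposite flip lies in $[r/4,4r]$. By (11), up to factors $1+o(1)$,
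$$P\big((e,0),(e',0)\big)=(1-A_3)wr,\qquad P\big((e',0),(e,0)\big)=(1-A_3)r,$$
$$P\big((e,0),(e',1)\big)\le uwr,\qquad P\big((e',0),(e,1)\big)\le4\sqrt u\,r .$$
Moves between the two classes from $(e,1)$ or $(e',1)$ have probability $O(r)$.

Put $m_e=\omega(e,0)$ and $m_{e'}=(1-d/2)\omega(e',0)/w$. By (14), (16) and $u^2=w\sqrt u$, the net number of moves from $e$ to $e'$ is
$$\ell rw\,\{m_e-m_{e'}+O(\sqrt u)(1+m_{e'})\}.$$

The four classes form a cycle, and double slow flips number $o(\mu)$. The net flows around the cycle therefore agree up to $o(\mu)$. The differences of $m$ around the cycle sum to zero, so each is $O(\sqrt u)(1+\max m)$. Since $m_e\le1$ for odd $e$ and the occupation fractions sum to one, all four values of $m$ equal $1/2+O(\sqrt u)$. As $d>1/2$, it follows that
$$\omega(\text{even})\ge\frac{\{1-O(\sqrt u)\}\,w}{1-d/2}\ge1.25\,w. \tag{17}$$

*Step 4: closing the induction.* The flip with probability $B$ is available in exactly one odd class $e$. From $(e,0)$, any proposal with exactly one slow flip has $a_i\le4w<\tau_L$. Such a proposal of the flip in question raises $1/B$ by $(1+o(1))\phi_k/B$ and leaves the other slow probabilities unchanged. It occurs $\{1/2+O(\sqrt u)\}B\ell$ times in the window.

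Slow proposals from states other than $(\text{odd},0)$, and double slow flips, number $O(w\mu)$ in total. Each changes $1/B$ by $O(\phi_k\Phi_k)$. Over the window, therefore, $1/B$ increases by $\{1/2+O(\sqrt u)\}\phi_k\ell$, while $\Phi$ increases by $(1+o(1))\phi_k\ell$. This preserves (15).

With probability $1-o(1)$, (17) now holds in every window, so the strong law fails. By Fatou's lemma, the Cesàro means of $\mathbb P(\gamma^{(i)}\text{ is even})$ have lower limit greater than $1.1w\ge\pi(\text{even})$. Ergodicity therefore fails as well. ∎

### A.7 Proof of Proposition 1

Under the $g$-prior, $\Omega$ is closed under deletions and $s\le n$, so Condition S is vacuous.

For $V_\gamma=gI$, the marginal likelihood is proportional to
$$\det(I+gX_\gamma^TX_\gamma)^{-1/2}\,Q_\gamma^{-(n-1)/2},\qquad Q_\gamma=\min_\beta\{\|y-X_\gamma\beta\|^2+\|\beta\|^2/g\}.$$
Let $\hat\beta$ be the minimiser and $M=(I+gX_\gamma^TX_\gamma)^{-1}$. For $j\in\gamma$, the Schur complement formulae give, as in the Rao–Blackwell calculation of GLS,
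$$\frac{p(y\mid\gamma)}{p(y\mid\gamma\setminus j)}=M_{jj}^{1/2}\Big(1+\frac{\hat\beta_j^2}{gM_{jj}Q_\gamma}\Big)^{(n-1)/2}.$$

We have $0<M_{jj}\le1$ and $\sum_j(1-M_{jj})\le\operatorname{rank}X_\gamma\le n$. So at most $2n$ indices have $M_{jj}<1/2$. Since $\|\hat\beta\|^2\le gQ_\gamma$, at most $n$ indices have $\hat\beta_j^2>gQ_\gamma/n$.

For every other index, the displayed ratio is at most $(1+2/n)^{n/2}\le e$. Hence $\pi(\gamma\setminus j)/\pi(\gamma)\ge(1-h)/(eh)$. A large model has at least $\kappa p/4-3n\ge\kappa p/8$ such indices, which proves Condition S.

Finally, put $G=1+g\|X\|^2$. The determinant lies in $[1,G^n]$, and $Q_\gamma\in[\|y\|^2/G,\|y\|^2]$. Any two marginal likelihoods therefore have ratio at most $G^n$. For the $g$-prior the same holds with $G=1+g$. Every model in $\Omega$ has prior mass at least $h^p$, so $\pi(\gamma)\ge h^pG^{-n}$. ∎
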